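\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\hn}{\hat n}
\newcommand{\DQC}{\mathrm{DQC1}}
\newcommand{\fF}{\mathfrak F}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}

\title{Quantum thermodynamics with convex regularization:\\
hybrid algorithms and DQC1-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

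\begin{document}
\maketitle

\begin{abstract}
\noindent
We study constrained energy minimization on $n$ qubits, regularized by
$\eps$ times the $\varphi$-divergence from the maximally mixed state, at
additive accuracy $\delta$ and with Lagrange multipliers bounded by $r$.
We give a hybrid quantum--classical algorithm for every continuous, convex,
superlinear $\varphi$, and we classify the efficiently computable
$\varphi$ by their growth. If $\varphi$ grows at least like $z^{1+c}$ for
some $c>0$, then instances given by Pauli sums are solved with one clean
qubit in time polynomial in their size, $r$, $1/\eps$ and $1/\delta$, and
the problem is DQC1-complete. For all other $\varphi$, including the von
Neumann entropy, superpolynomially many quantum queries are needed in an
oracle model. For the quadratic regularization and Tsallis entropies of
order above one, two-body Hamiltonians are already DQC1-hard. Minimum-purity
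tomography from two-body data is DQC1-complete as well, under a quantitative
Slater condition. The main tool is a perturbation gadget whose mediator
qubits may stay almost maximally mixed. It shows that the normalized density
of states of two-body Hamiltonians, with all-to-all couplings, is DQC1-hard
to estimate at inverse polynomial accuracy.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Consider $n$ qubits and set $d=2^n$. Fix Hermitian operators
$H,Q_1,\dots,Q_M$, real numbers $q_1,\dots,q_M$ and a temperature
$\eps>0$. The subject of this paper is the cost of computing
\begin{equation}\label{eq:main}
 \fF_\eps:=\inf\big\{\Tr[H\pi]+\eps S_\varphi(\pi)\ :\
 \pi\ge0,\ \Tr[\pi]=1,\ \Tr[Q_i\pi]=q_i,\ 1\le i\le M\big\},
\end{equation}
where $\varphi$ is convex and superlinear, and
\[
 S_\varphi(\pi):=\frac1d\Tr[\varphi(d\pi)]
\]
is the $\varphi$-divergence of $\pi$ from the maximally mixed state. Up to
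signs and constants, the functions
\[
 z\log z-z+1,\qquad \tfrac12(z-1)^2,\qquad
 \frac{z^a-1-a(z-1)}{a-1}\quad(a>1)
\]
give the von Neumann entropy, the quadratic (or $\chi^2$) regularization
and the Tsallis entropies.

Caputo, Gerolin, Monina, Pelikh and Portinale \cite{CGMPP} established
duality and the zero-temperature limit for such problems. They write the
regularizer as $\Tr[\chi(\pi)]$, which is $S_\varphi$ for
$\varphi(z)=d\chi(z/d)$. For the von Neumann entropy the two conventions
agree. For the Tsallis entropy of order $a$, our temperature is theirs
divided by $d^{a-1}$. They left open the design of hybrid
quantum--classical algorithms for general regularizers, naming the
quadratic and Tsallis cases.

The hybrid algorithms of Liu, Minervini, Patel and Wilde \cite{LMPW} treat
the von Neumann entropy and call a Gibbs state preparation routine. Quantum
semidefinite solvers \cite{BS,AGGW} rely on the same routine, whose
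worst-case cost grows like $\sqrt d$. The approach of \cite{LMPW} has since
been extended to the Fermi--Dirac and Bose--Einstein entropies, using
Hamiltonian simulation and Hadamard tests \cite{LW,MLW,MLPW}. Two questions
remain. Which regularizers allow an efficient algorithm once the cost of
state preparation is counted? And does that algorithm do anything that a
classical computer cannot?

We answer both in terms of the one clean qubit model $\DQC$ of Knill and
Laflamme \cite{KL,SJ}, which is widely believed to have no efficient
classical simulation. The efficient regularizers are those with at least
Tsallis growth, and each of them gives a $\DQC$-complete problem. For the
von Neumann entropy, in contrast, the worst-case quantum and classical
query complexities are both exponential in $1/\eps$.

The second question leads to a problem in Hamiltonian complexity.
Brand\~ao \cite{Bra} proved $\DQC$-hardness of normalized spectral sums,
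and related results appear in \cite{CM,CSS,GCD}. The Hamiltonians in those
proofs have terms acting on $O(\log n)$ qubits. To our knowledge, hardness
was not known for any constant locality. The usual ways to lower the
locality are unary clocks and perturbation gadgets \cite{KKR,OT,BH}. They
confine polynomially many extra qubits to a few configurations, so the
relevant eigenvalues become an exponentially small part of the spectrum,
which a normalized trace does not see. We overcome this obstacle and reach
two-body interactions.

\subsection{Contributions and organization of the paper}

The computational models and all main statements are collected in
Section~\ref{sec:setting}. Section~\ref{sec:prelim} contains three
elementary lemmas. The proofs are then arranged as follows.

\smallskip\noindent
\textbf{Hybrid algorithms (Section~\ref{sec:algo}).} For every $\varphi$
we give an algorithm whose cost depends on the regularizer through a single
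number $\Lambda\le d$, which bounds the eigenvalues of $d\pi$ at
equilibrium. Up to polynomial factors in the input size, the multiplier
bound and the inverse accuracy, it uses $\sqrt\Lambda$ gates, or time
$\poly(\Lambda)$ with one clean qubit. This part adapts the phase estimation
method of Poulin and Wocjan \cite{PW} and uses standard tools.

\smallskip\noindent
\textbf{Density of states of two-body Hamiltonians
(Section~\ref{sec:dos}).} This is the main technical part. Instead of
fixing the state of each mediator qubit, we impose two linear equations,
with polynomially bounded integer coefficients, on all of them together. An
inverse polynomial fraction of the bit strings solves these equations, yet
flipping any one bit of a solution violates them. Each qubit then acts as a
gapped mediator, and the total loss of entropy is logarithmic. We use such
mediators first to read a binary clock, and then to pass from four-body to
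two-body terms.

\smallskip\noindent
\textbf{Complexity of the regularized problem
(Section~\ref{sec:complexity}).} We prove the classification of
regularizers, whose negative half is an oracle lower bound. We then show
that quadratically regularized Pauli tomography, one of the numerical
examples of \cite{CGMPP}, is $\DQC$-complete for two-body data satisfying a
quantitative Slater condition.

\section{Setting and statement of the main results}\label{sec:setting}

On any number of qubits, $\tau$ denotes the normalized trace. We describe a
state $\pi$ by its \emph{density} $\rho=d\pi$, so that $\rho\ge0$ and
$\tau(\rho)=1$. Throughout,
\begin{equation}\label{eq:phi}
 \varphi\colon[0,\infty)\to[0,\infty)\ \text{is continuous and convex},
 \qquad \varphi(1)=0,\qquad
 \lim_{z\to\infty}\frac{\varphi(z)}z=\infty .
\end{equation}
The normalization $\varphi\ge0=\varphi(1)$ is obtained by subtracting a
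supporting line, which changes \eqref{eq:main} by a constant. We write
$\psi(t)=\sup_{z\ge0}\{tz-\varphi(z)\}$, and $\psi'_+$ for its right
derivative.

Each of $H,Q_1,\dots,Q_M$ is given as a real combination $\sum_jc_jP_j$
with $\sum_j|c_j|\le1$, and $|q_i|\le1$. In an \emph{explicit instance} the
$P_j$ are Pauli strings. In an \emph{oracle instance} they may also be
diagonal $\pm1$ matrices accessed by queries. The size $s\ge n+M$ is the
length of this description. An operator is \emph{$k$-local} if it is a
combination of Pauli strings of weight at most $k$. No geometry is assumed.

For a Hermitian $K$ and $\alpha\in\R^M$, put
\[
 G(K):=\min_\rho\big\{\tau(K\rho)+\eps\tau(\varphi(\rho))\big\},\qquad
 \mathrm D_\eps(\alpha):=\alpha\cdot q+G\Big(H-\sum_i\alpha_iQ_i\Big).
\]
Thus $\mathrm D_\eps$ is the dual functional of \cite{CGMPP}, maximized
over the multiplier of the trace constraint. As in \cite{AGGW,LMPW}, a
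bound on the other multipliers is part of the input.

\begin{defin}[Computational problem]
For $r\ge0$, let
\begin{equation}\label{eq:pen}
 \fF^r_\eps:=\min_\rho\Big\{\tau(H\rho)+\eps\tau(\varphi(\rho))
 +r\max_i|\tau(Q_i\rho)-q_i|\Big\},
\end{equation}
where the last term is absent if $M=0$. To \emph{solve} an instance at
accuracy $\delta\in(0,1)$ is to output, with probability at least $2/3$, a
number within $\delta$ of $\fF_\eps^r$ and a vector $\alpha$ with
$\|\alpha\|_1\le r$ and $\mathrm D_\eps(\alpha)\ge\fF^r_\eps-\delta$. We
set $R:=r+1$.
\end{defin}

If $\|\alpha\|_1\le r$, then
$\mathrm D_\eps(\alpha)\le\fF^r_\eps\le\fF_\eps$. Hence
$\fF_\eps^r=\fF_\eps$ when there is no duality gap and some dual maximizer
has norm at most $r$. All our hardness results hold for the value alone,
and on instances with $\fF_\eps^r=\fF_\eps$.

A computation \emph{with one clean qubit} is a classical randomized
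computation that may run quantum circuits on one pure qubit and any number
of maximally mixed qubits, and measure the first qubit. It can estimate
$\tau(U)$, for a circuit $U$, to inverse polynomial accuracy in polynomial
time. Estimating $\re\tau(U)$ to that accuracy is complete for the model
\cite{KL,SJ}. We call a problem \emph{$\DQC$-hard} if this estimation
reduces to it in classical polynomial time, and \emph{$\DQC$-complete} if it
is also solvable with one clean qubit in polynomial time. In these notions,
polynomial always means polynomial in $s$, $r$, $1/\eps$ and $1/\delta$.

\begin{theo}[Hybrid algorithm]\label{thm:algo}
Let $\varphi$, which may depend on $n$, satisfy \eqref{eq:phi}, and count
an evaluation of $\varphi$ as one step. Let $\Lambda$ be a given number
with
\begin{equation}\label{eq:Lambda}
 \min\{d,\psi_+'(2R/\eps)\}\le\Lambda\le d .
\end{equation}
\begin{itemize}
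\item[1)] Explicit and oracle instances can be solved with
$\sqrt\Lambda\,\poly(s,R/\delta)$ gates and queries. At the same cost one
can prepare a state within trace distance $\delta$ of a $\delta$-minimizer
of \eqref{eq:pen}.
\item[2)] Explicit instances can be solved with one clean qubit in time
$\poly(\Lambda,s,R/\delta)$.
\item[3)] If $\eps\varphi(0)\le1/4$, then oracle instances with $M=r=0$ and
$\delta=1/10$ require
$\Omega\big(\min\{d,\psi_+'(1/(2\eps))\}^{1/2}\big)$ quantum queries.
\end{itemize}
\end{theo}

We now fix $\varphi$ independently of $n$ and take $\eps\le1$. We call
$\varphi$ \emph{efficiently computable} if $\varphi(z)$ can be computed
within $\eta$ in time polynomial in $z$, $1/\eta$ and the bit length of
$z$.

\begin{theo}[Classification of regularizers]\label{thm:class}
Let $\varphi$ be efficiently computable and satisfy \eqref{eq:phi}.
Consider the condition
\begin{equation}\label{eq:growth}
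 \liminf_{z\to\infty}\frac{\log\varphi(z)}{\log z}>1 .
\end{equation}
\begin{itemize}
\item[1)] If \eqref{eq:growth} holds, solving explicit instances is
$\DQC$-complete. It is $\DQC$-hard already for $M=0$ and $3$-local $H$. If
in addition $\varphi$ is bounded by a polynomial, it is $\DQC$-hard for
$M=0$ and $2$-local $H$.
\item[2)] If \eqref{eq:growth} fails, no quantum algorithm solves all
oracle instances with $\poly(s,1/\eps)$ queries, even for $M=r=0$ and
$\delta=1/10$.
\end{itemize}
\end{theo}

The quadratic and Tsallis regularizers fall under the $2$-local case of 1).
The von Neumann entropy falls under 2), and for it we can say more.

\begin{prop}[The von Neumann entropy]\label{prop:vN}
Let $\varphi(z)=z\log z-z+1$ and $\eps\le1$. A classical randomized
algorithm solves explicit and oracle instances in time
$e^{O(R/\eps)}\poly(s,R/\delta)$. For $1/n\le\eps\le1/4$ and
$\delta\le1/10$, oracle instances require $\Omega(e^{1/(4\eps)})$ quantum
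queries.
\end{prop}

Our next result concerns tomography, where $H=0$. The data $q_P$ are
expectation values of all Pauli strings $P$ of weight one or two.

\begin{theo}[Tomography]\label{thm:tomo}
Suppose it is promised that the data $(q_P)$ are those of some state
$\pi_0$ with $\frac14\Id\le d\pi_0\le2\,\Id$. Then estimating
\[
 \min\big\{d\Tr[\pi^2]\ :\ \pi\ge0,\ \Tr[\pi]=1,\
 \Tr[P\pi]=q_P\ \text{for all such }P\big\}
\]
within $\delta$ is $\DQC$-complete.
\end{theo}

The $\DQC$-hardness statements all come from the following theorem, which
involves no regularizer. For a Hermitian $K$, let $N_K(z)$ be the fraction
of its eigenvalues, counted with multiplicity, that are at most $z$.

\begin{theo}[Density of states]\label{thm:dos}
Let $U$ be a circuit of two-qubit gates with description length $s_0$, let
$-1\le a<b\le1$, and let $k\ge1$ be an integer. In time
$\poly(s_0,k,1/(b-a))$ one can compute a $2$-local Hamiltonian
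$H=\sum_jc_jP_j$ with $\sum_j|c_j|\le1$, and a number $\gamma\in(0,1)$ with
$1/\gamma\le\poly(s_0,k,1/(b-a))$, such that
\begin{align}
 \re\tau(U)\le a\quad&\Longrightarrow\quad N_H(-\gamma)\ge\gamma,
 \label{eq:yes}\\
 \re\tau(U)\ge b\quad&\Longrightarrow\quad N_H(0)\le2^{-k}.
 \label{eq:no}
\end{align}
\end{theo}

For example, $\tau(|H|)-\tau(H)$ is at least $2\gamma^2$ in the first case
and at most $2^{1-k}$ in the second. So the normalized trace norm of a
$2$-local Hamiltonian is $\DQC$-hard to estimate at inverse polynomial
accuracy; compare \cite{CM} for logarithmic locality.

\begin{rem}[Scope]
Under \eqref{eq:growth} and for polynomial $R/\eps$, the equilibrium states
have entropy within $O(\log s)$ of the maximum. Theorem~\ref{thm:class}
therefore gives no efficient algorithm for the unregularized ground state
problem. The hard Hamiltonians have all-to-all couplings with polynomially
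varying strengths, and we make no claim about lattice models. We have not
optimized any of the polynomials.
\end{rem}

\section{Preliminaries}\label{sec:prelim}

\begin{lem}[Bounded densities]\label{lem:bounded}
If $\|K\|\le R$, then $G(K)$ is attained at a density $\rho$ that commutes
with $K$ and satisfies $\|\rho\|\le\min\{d,\psi'_+(2R/\eps)\}$.
\end{lem}

\begin{proof}
Replace $\rho$ by its diagonal part in an eigenbasis of $K$. This preserves
$\tau(K\rho)$ and, by Jensen's inequality, does not increase
$\tau(\varphi(\rho))$. The resulting scalar problem has the strictly
feasible point $\rho=\Id$, so its value is
$\max_\mu\{\mu-\eps\tau(\psi((\mu-K)/\eps))\}$. Since
$1\in\partial\psi(0)$, this function of $\mu$ is nondecreasing for
$\mu\le-R$ and nonincreasing for $\mu\ge R$. Take a maximizer in $[-R,R]$.
The entry of an optimal $\rho$ at an eigenvalue $w$ of $K$ lies in
$\partial\psi((\mu-w)/\eps)$, so it is at most $\psi_+'(2R/\eps)$. It is at
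most $d$ because $\tau(\rho)=1$.
\end{proof}

The next lemma is the usual second-order perturbation estimate
\cite{KKR,BH}, stated for counting functions. Write $\#_K(z)$ for the
number of eigenvalues of $K$ that are at most $z$.

\begin{lem}[Second-order perturbation]\label{lem:pert}
Let $D,V,K$ be Hermitian, and let $P$ be the projection onto $\ker D$.
Assume $D\ge\Id-P$ and $PVP=0$. Let $w\ge\max\{1,\|V\|,\|K\|\}$,
$\eta\in(0,1]$ and $\sqrt\Delta\ge27w^3/\eta$. Put
\[
 \widetilde H=\Delta D+\sqrt\Delta\,V+K,\qquad
 H_{\rm eff}=PKP-PVD^{-1}VP\quad\text{on }\ker D,
\]
where $D$ is inverted on $(\ker D)^\perp$. Then, for $|z|\le1$,
\[
 \#_{H_{\rm eff}}(z-\eta)\le\#_{\widetilde H}(z)\le\#_{H_{\rm eff}}(z+\eta).
\]
\end{lem}

\begin{proof}
The compression $C$ of $\widetilde H-z$ to $(\ker D)^\perp$ differs from
$\Delta D$ by at most $3w\sqrt\Delta\le\Delta/2$ in norm. Hence
$C\ge\Delta/2$ and $\|C^{-1}-(\Delta D)^{-1}\|\le6w\Delta^{-3/2}$. The
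off-diagonal block $B=(\Id-P)(\sqrt\Delta V+K)P$ has norm at most
$2w\sqrt\Delta$. The Schur complement $S=PKP-z-B^*C^{-1}B$ therefore
satisfies
\[
 \|S-(H_{\rm eff}-z)\|\le\frac{24w^3}{\sqrt\Delta}
 +\frac{2w^2\sqrt\Delta+w^2}{\Delta}\le\eta .
\]
Since $\widetilde H-z$ is congruent to $S\oplus C$, it has as many
nonpositive eigenvalues as $S$. Weyl's inequality concludes the proof.
\end{proof}

\begin{lem}[Popular sums]\label{lem:sums}
Let $u,v$ be vectors of $m$ nonnegative integers, each with sum at most
$W$. In time $\poly(m,W)$ one can find integers $t,t'$ such that a fraction
at least $(W+1)^{-2}$ of the strings $x\in\{0,1\}^m$ satisfies
$u\cdot x=t$ and $v\cdot x=t'$.
\end{lem}

\begin{proof}
The pair $(u\cdot x,v\cdot x)$ takes at most $(W+1)^2$ values. Count the
strings giving each value by dynamic programming over the coordinates, and
choose the most frequent one.
\end{proof}

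\section{Hybrid algorithms for general regularizations}\label{sec:algo}

We first treat the problem without constraints. In this section $C$ denotes
absolute constants, and $\Lambda$ is as in \eqref{eq:Lambda}.

\begin{prop}[Equilibrium states]\label{prop:equil}
Let $K=H-\sum_i\alpha_iQ_i$ with $\|\alpha\|_1\le r$, and let
$0<\eta<1/8$. With $\sqrt\Lambda\poly(s,R/\eta)$ gates and queries, and
with high probability, one can compute a number $v$ and prepare a state of
density $\tilde\rho$ such that, for some density $\rho$,
\[
 \tau(|\rho-\tilde\rho|)\le8\eta,\qquad |v-G(K)|\le CR\eta,\qquad
 \tau(K\rho)+\eps\tau(\varphi(\rho))\le G(K)+CR\eta .
\]
For explicit instances, one clean qubit suffices to compute $v$, and the
numbers $\tau(Q_i\tilde\rho)$ within $\eta$, in time
$\poly(\Lambda,s,R/\eta)$.
\end{prop}

\begin{proof}
\underline{Step 1}. \emph{Energy bins.} Apply phase estimation \cite{CEMM}
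to $e^{iK/R}$, and round the estimated energy to a grid of $J=O(R/\eta)$
points $y\in[-R,R]$. The Kraus operators are functions of $K$. Write
$E_y=e_y(K)$ for the effects, and choose the precision so that
\begin{equation}\label{eq:tail}
 \sum_{y:\,|y-w|>\eta}e_y(w)\le\eta/\Lambda
 \qquad\text{for every eigenvalue $w$ of $K$}.
\end{equation}
On the maximally mixed state the outcome $y$ has probability
$p_y=\tau(E_y)$. We estimate these numbers by a probability vector $\hat p$
with
\begin{equation}\label{eq:phat}
 |\hat p_y-p_y|\le\eta\Big(\hat p_y+\frac1{J\Lambda}\Big).
\end{equation}

\underline{Step 2}. \emph{A scalar problem.} The function
$g(w)=\max_{0\le x\le\Lambda}\{xw-\eps\varphi(x)\}$ is nondecreasing and
$\Lambda$-Lipschitz, and $g(w)\ge w$. We find $\mu\in[-R,R]$ and
$\hat x_y\in[0,\Lambda]$ with
\begin{equation}\label{eq:scalar}
 \sum_y\hat p_y\hat x_y=1,\qquad
 \hat x_y(\mu-y)-\eps\varphi(\hat x_y)\ge g(\mu-y)-\eta .
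\end{equation}
For a given $\mu$, one-dimensional concave maximization yields
$\eta/2$-maximizers $x_y(\mu)$. They can be taken in $[0,1]$ for $\mu=-R$
and in $[1,\Lambda]$ for $\mu=R$. Bisection gives two values of $\mu$,
within $\eta/(4\Lambda)$ of each other, at which $\sum_y\hat p_yx_y(\mu)$
lies on opposite sides of $1$. A convex combination of the two vectors
satisfies \eqref{eq:scalar}. Define
\[
 v=\sum_y\hat p_y\big(\hat x_yy+\eps\varphi(\hat x_y)\big),\qquad
 Z=\sum_yp_y\hat x_y,\qquad \tilde\rho=\frac1Z\sum_y\hat x_yE_y .
\]
To prepare $\tilde\rho$, measure the maximally mixed state as in Step 1 and
accept the outcome $y$ with probability $\hat x_y/\Lambda$.

\underline{Step 3}. \emph{Errors.} From \eqref{eq:phat}, \eqref{eq:scalar}
and $g(w)\ge w$ we get
\begin{equation}\label{eq:aux}
 \sum_y|\hat p_y-p_y|(\hat x_y+1)\le4\eta,\qquad
 \max\{|g(\mu-y)|,\ \eps\varphi(\hat x_y)\}\le3R(\hat x_y+1).
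\end{equation}
In particular $|Z-1|\le4\eta$. If $Z>1$, move the entries $\hat x_y>1$
towards $1$ until the $p$-average equals $1$. If $Z<1$, do the same with
the entries $\hat x_y<1$. The new vector $x$ satisfies
$\varphi(x_y)\le\varphi(\hat x_y)$ and
$\sum_yp_y|x_y-\hat x_y|=|Z-1|$. So $\rho=\sum_yx_yE_y$ is a density, and
$\tau(|\rho-\tilde\rho|)\le8\eta$.

Jensen's inequality, applied at each eigenvalue of $K$, gives
$\tau(\varphi(\rho))\le\sum_yp_y\varphi(\hat x_y)$. By \eqref{eq:tail},
$\tau(K\rho)\le\sum_yp_yx_yy+3R\eta$. With \eqref{eq:aux}, this yields
\[
 G(K)\le\tau(K\rho)+\eps\tau(\varphi(\rho))\le v+CR\eta .
\]
In the other direction, Lemma~\ref{lem:bounded} gives
$G(K)\ge\mu-\eta-\tau(g(\mu-\eta-K))$. For an eigenvalue $w$, the
difference $g(\mu-\eta-w)-g(\mu-y)$ is nonpositive if $y\le w+\eta$, and is
always at most $2R\Lambda$. By \eqref{eq:tail}, \eqref{eq:aux} and
\eqref{eq:scalar},
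\[
 G(K)\ge\mu-\sum_yp_yg(\mu-y)-3R\eta
 \ge\mu-\sum_y\hat p_yg(\mu-y)-15R\eta\ge v-16R\eta .
\]

\underline{Step 4}. \emph{Cost.} On a quantum computer, \eqref{eq:tail} is
obtained by taking the median of $O(\log(\Lambda/\eta))$ phase estimates.
Hamiltonian simulation has polylogarithmic cost in the inverse error
\cite{BCCKS}, so its errors can be made negligible, and $\log\Lambda\le s$.
We run the circuit on half of a maximally entangled state. Amplitude
estimation with $m$ calls determines $p_y$ within
$O(\sqrt{p_y}/m+1/m^2)$ \cite{BHMT}. Hence $m=O(\sqrt{J\Lambda}/\eta)$ gives
\eqref{eq:phat} after normalization. The acceptance probability in Step 2
is $Z/\Lambda\ge1/(2\Lambda)$, so amplitude amplification prepares
$\tilde\rho$ with $O(\sqrt\Lambda)$ calls.

For the last assertion, use a single phase estimation with
$\ell=O(\log(R\Lambda/\eta))$ control qubits, which also gives
\eqref{eq:tail}, and simulate $K$ by a product formula. This is a circuit
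$W$ of size $\poly(\Lambda,s,R/\eta)$. All we need are the numbers
\[
 \Tr\big[(\ket{j}\bra{j}\otimes P)\,W\,(\ket{0}\bra{0}\otimes\Id/d)\,W^*\big],
 \qquad j\in\{0,1\}^\ell,
\]
to inverse polynomial accuracy, where $P$ is the identity or a Pauli string
of the input. Expand the two projections in Pauli strings. Each number then
becomes a combination of $4^\ell$ normalized traces of circuits, with
coefficients $\pm2^{-\ell}$, and one clean qubit estimates these traces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
We prove 1) and 2) together. Run projected gradient ascent on the ball
$\|\alpha\|_1\le r$ for $T=O((M+1)/\eta^2)$ steps. At the point
$\alpha^t$, Proposition~\ref{prop:equil} gives $v_t$ and $\rho_t$. As the
gradient we use an estimate of $u^t=(q_i-\tau(Q_i\rho_t))_i$ with error
$O(\eta)$ in each entry. The failure probability of each call is made
$O(1/T)$ by repetition. The regret of online gradient ascent is at most a
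constant times the diameter, the gradient bound and $\sqrt T$ \cite{Zin}.
Therefore
\[
 \max_{\|\alpha\|_1\le r}\frac1T\sum_tu^t\cdot(\alpha-\alpha^t)\le CR\eta .
\]
By convexity, the objective in \eqref{eq:pen} at
$\bar\rho=\frac1T\sum_t\rho_t$ is at most
\[
 \frac1T\sum_t\big(\tau(H\rho_t)+\eps\tau(\varphi(\rho_t))
 +\alpha^t\cdot u^t\big)+CR\eta
 \le\max_t\mathrm D_\eps(\alpha^t)+CR\eta\le\fF^r_\eps+CR\eta .
\]
It is also at least $\fF^r_\eps$. Take $\eta$ to be a small multiple of
$\delta/R$. Output the largest of the numbers $\alpha^t\cdot q+v_t$, the
corresponding $\alpha^t$, and the uniform mixture of the $\tilde\rho_t$.

We prove 3). Let $N$ be the largest power of two not exceeding
$\min\{d,\psi'_+(1/(2\eps))\}$. The slope of $\varphi$ on $[1,N]$ is at
most $1/(2\eps)$, so $\eps\varphi(N)\le N/2$. Let $O$ be a phase oracle on
$\log_2N$ qubits that marks at most one string, and let $H=(O-\Id)/2$. If
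no string is marked, then $G(H)=0$. If $x$ is marked, the density
$N\ket{x}\bra{x}\otimes\Id$ shows that
\[
 G(H)\le-1+\eps\varphi(N)/N+\eps\varphi(0)\le-1/4 .
\]
Telling the two cases apart takes $\Omega(\sqrt N)$ queries \cite{BBBV}.
\end{proof}

\section{Density of states of two-body Hamiltonians}\label{sec:dos}

We write $X_j,Z_j$ for the Pauli matrices on qubit $j$, and
$\hn_j=(\Id-Z_j)/2$. We say that $\widetilde H$ \emph{reproduces} $H$ with
weight $p$, error $\eta$ and defect $\zeta$ if
\begin{equation}\label{eq:repro}
 p\,N_H(z-\eta)-\zeta\le N_{\widetilde H}(z)\le p\,N_H(z+\eta)+\zeta
 \qquad\text{for }|z|\le1/2 .
\end{equation}
The aim is to lower the locality while keeping $1/p$ polynomial. In the
next two propositions $0<\eta\le1/4$, and ``polynomial'' refers to the
number of qubits, the number and norms of the terms of $H$, $1/\eta$ and,
where it appears, $k$. Square roots and other real coefficients are rounded
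to rational numbers. By Weyl's inequality, the effect of this rounding can
be absorbed in $\eta$, and we do not mention it again.

\subsection{Reading a binary register}

\begin{prop}[Addressing]\label{prop:address}
Consider a register of $\ell$ qubits, with basis states labelled
$1,\dots,J=2^\ell$ in binary order, and a Hamiltonian
\[
 H=K+\sum_{j=1}^J\ket{j}\bra{j}\otimes h_j .
\]
Assume that $K$ is $4$-local and that each $h_j$ acts on at most three
qubits outside the register. In polynomial time one can compute a $4$-local
$\widetilde H$, with polynomially bounded coefficients, that reproduces $H$
with weight $p\ge(J^3+1)^{-2}$, error $\eta$ and defect $0$.
\end{prop}

\begin{proof}
The label operator $c=\sum_jj\ket{j}\bra{j}$ is $1$-local. Add mediator
qubits $1,\dots,J$, and define on them
\[
 A=\sum_jj\,\hn_j-t,\qquad A'=\sum_jj^2\hn_j-t' .
\]
By Lemma~\ref{lem:sums}, we can choose $t,t'$ so that the strings with
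$A=A'=0$ form a fraction $p\ge(J^3+1)^{-2}$ of all strings. Let
$\mathcal G$ be their span. Take $\kappa\ge1+\max_j\|h_j\|$, an integer
$\Gamma\ge16\kappa/\eta$, and set
\[
 D=A^2+\Gamma(cA-A')^2,\qquad V=\sum_jj\,X_j\otimes(\kappa-h_j)^{1/2}.
\]
Both operators are $4$-local. The operator $D$ is diagonal with nonnegative
integer entries. Whatever the value of $c$, it vanishes exactly when
$A=A'=0$. So $\ker D$ is the tensor product of $\mathcal G$ with the whole
original space.

Flip mediator $j$ in a string of $\mathcal G$. Then $(A,A')$ becomes
$\pm(j,j^2)$, and $D$ takes the value
\[
 j^2\big(1+\Gamma(c-j)^2\big).
\]
This value is nonzero, and it does not depend on the string. Flipping two
different mediators $j,j'$ gives $A=\pm j\pm j'\ne0$. Since $V$ commutes
with $c$, we obtain $PVP=0$ and
\[
 P(K+\kappa)P-PVD^{-1}VP=\Id_{\mathcal G}\otimes
 \Big(K+\kappa-\sum_j\frac1{1+\Gamma(c-j)^2}\otimes(\kappa-h_j)\Big).
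\]
If each fraction is replaced by $\ket{j}\bra{j}$, the operator in
parentheses becomes $H$. This replacement changes it by at most
$2\kappa\sum_{i\ne0}(\Gamma i^2)^{-1}\le\eta/2$ in norm. Apply
Lemma~\ref{lem:pert}, with error $\eta/2$, to
$\widetilde H=\Delta D+\sqrt\Delta V+K+\kappa$. Dividing by the total
dimension gives \eqref{eq:repro}.
\end{proof}

\subsection{From four-body to two-body interactions}

The standard third-order gadget couples the system to the projection onto
the excited state of a mediator. We cannot do this, because which of the
two states is excited depends on the unknown string. Instead we use second
order twice, through a resonant exchange within pairs of mediators.

\begin{prop}[Locality reduction]\label{prop:two}
Let $H$ be $4$-local and $k\ge1$. In polynomial time one can compute a
$2$-local $\widetilde H$, with polynomially bounded coefficients, that
reproduces $H$ with inverse polynomial weight, error $\eta$ and defect
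$2^{-k}$.
\end{prop}

\begin{proof}
\underline{Step 1}. \emph{Fourth powers.} Commuting involutions
$\sigma_1,\dots,\sigma_4$ satisfy
\[
 (\sigma_1+\sigma_2+\sigma_3+\sigma_4)^4
 =40+32\sum_{i<i'}\sigma_i\sigma_{i'}+24\,\sigma_1\sigma_2\sigma_3\sigma_4 .
\]
Let $cP$ be a Pauli term of $H$ of weight three or four. Write
$-\sgn(c)P=\sigma_1\sigma_2\sigma_3\sigma_4$, where the $\sigma_i$ are,
up to sign, Pauli matrices on distinct qubits or the identity. With
$L=(|c|/24)^{1/4}\sum_i\sigma_i$, the operator $cP+L^4$ is $2$-local. Hence
\[
 H=K-\sum_{i=1}^IL_i^4,
\]
with $K$ $2$-local and each $L_i$ $1$-local. We may assume $I\ge1$.

\underline{Step 2}. \emph{Mediators.} Assign $m$ pairs of new qubits to
each index $i$, where $m$ is chosen in Step 5. Number the pairs
$j=1,\dots,J=Im$, call the two qubits of a pair $j$ and $\bar j$, and write
$L_{(j)}$ for the operator $L_i$ to which pair $j$ is assigned. Define
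\[
 A=\sum_jj\,\hn_j-t,\qquad A'=\sum_jj\,(\hn_j+\hn_{\bar j})-t' .
\]
By Lemma~\ref{lem:sums}, we can choose $t,t'$ so that $A=A'=0$ on a
fraction $p\ge(2J^2+1)^{-2}$ of the strings. Let
$F_j=\ket{01}\bra{10}+\ket{10}\bra{01}$ act on pair $j$. It commutes with
$A'$ and shifts $A$ by $\pm j$. Its square is the projection onto the
strings whose bits $j$ and $\bar j$ differ.

\underline{Step 3}. \emph{An intermediate Hamiltonian.} On the subspace
$\{A'=0\}$, consider
\[
 H'=\Delta A^2+\sum_j\lambda_jF_j\otimes L_{(j)}^2+K,\qquad
 \lambda_j=j\sqrt{2\Delta/m}.
\]
This has the form required by Lemma~\ref{lem:pert}, with $D=A^2$ and
$V=\sqrt{2/m}\sum_jjF_j\otimes L_{(j)}^2$. Starting from $A=0$, an exchange
in pair $j$ leads to $D=j^2$, and exchanges in two different pairs do not
return to $A=0$. So $PVP=0$, and the effective Hamiltonian on
$\{A=A'=0\}$ is
\begin{equation}\label{eq:Hpp}
 H''=K-\frac2m\sum_jF_j^2\otimes L_{(j)}^4 .
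\end{equation}
Choose $\Delta$ so that Lemma~\ref{lem:pert} holds with error $\eta/3$.

\underline{Step 4}. \emph{The two-body Hamiltonian.} On the whole space,
let
\begin{gather*}
 \widetilde H=\Theta\,(A')^2+\sqrt\Theta\,V'+K',\\
 V'=\sum_jj\sqrt{\lambda_j/2}\,(X_j-X_{\bar j})\otimes L_{(j)},\qquad
 K'=K+\Delta A^2+\sum_j\lambda_jL_{(j)}^2 .
\end{gather*}
Every term is $2$-local. Let $P'$ be the projection onto $\{A'=0\}$.
Flipping one qubit of pair $j$ gives $(A')^2=j^2$, so $P'V'P'=0$. A second
flip restores $A'=0$ in exactly two cases. Either the same qubit is flipped
back, or its partner is flipped and the two bits were initially different.
Each of the two qubits may be flipped first. Consequently
\[
 P'V'(A')^{-2}V'P'
 =\sum_j\frac{\lambda_j}2\,(2-2F_j)\otimes L_{(j)}^2
 \qquad\text{on }\{A'=0\}.
\]
The operator $K'$ commutes with $A'$, and subtracting the last expression
from it leaves exactly $H'$. Choose $\Theta$ so that Lemma~\ref{lem:pert}
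holds with error $\eta/3$. With Step 3, we obtain
\begin{equation}\label{eq:twice}
 \#_{H''}(z-2\eta/3)\le\#_{\widetilde H}(z)\le\#_{H''}(z+2\eta/3),
 \qquad|z|\le1/2 .
\end{equation}

\underline{Step 5}. \emph{Averaging over pairs.} By \eqref{eq:Hpp}, $H''$
is the direct sum, over the mediator strings $x$ with $A=A'=0$, of
\[
 H_x=K-\sum_if_i(x)L_i^4 .
\]
Here $f_i(x)$ is $2/m$ times the number of pairs assigned to $i$ whose bits
differ. Put $\eta'=\eta/(3+3\sum_i\|L_i\|^4)$. For $x$ uniform among all
$4^J$ strings, Hoeffding's inequality gives
\[
 \mathbb P\big(\max_i|f_i(x)-1|>\eta'\big)\le2Ie^{-m(\eta')^2/2}.
\]
Choose a polynomially bounded $m$ for which this is at most $2^{-k}$. This
choice does not depend on $\Delta$ or $\Theta$. For all other strings,
$\|H_x-H\|\le\eta/3$. Dividing \eqref{eq:twice} by the total dimension
gives \eqref{eq:repro} with $\zeta=2^{-k}$. Finally, $\Delta$ and then
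$\Theta$ are polynomially bounded by Lemma~\ref{lem:pert}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dos}}

We combine the two propositions with a cyclic Feynman--Kitaev clock, of the
kind used in \cite{JW}. Step 1 is a form of error reduction; for general
error reduction with few clean qubits, see \cite{FKMNTT}.

\begin{proof}[Proof of Theorem~\ref{thm:dos}]
Put $\beta=b-a\le2$ and $\theta_*=1+(a+b)/4\in[1/2,3/2]$.

\underline{Step 1}. \emph{Concentrating the eigenphases.} Let
$U_1,\dots,U_m$ be copies of $U$ on disjoint registers, and set
$B=\frac1{2m}\sum_i(U_i+U_i^*)$. A uniformly chosen eigenvalue of $B$ is an
average of $m$ independent variables in $[-1,1]$ with mean $\re\tau(U)$.
For a suitable $m=O(k/\beta^2)$, Hoeffding's inequality shows that it lies
within $\beta/8$ of this mean, except with probability $2^{-k}$.

Add one qubit. For a unitary $U'$, the operator
$\Sigma(U')=\ket{1}\bra{0}\otimes U'+\ket{0}\bra{1}\otimes(U')^*$ is
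conjugate to $X\otimes\Id$ by the controlled version of $U'$. Moreover,
\[
 X\otimes B=\frac1{2m}\sum_i\big(\Sigma(U_i)+\Sigma(U_i^*)\big).
\]
A product formula therefore gives a circuit $W=W_{T-1}\cdots W_0$ of
polynomially many two-qubit gates, with no further ancillas, such that
\[
 \big\|W-e^{iX\otimes(\Id+B/2)}\big\|\le\beta/80 .
\]
Let $\theta\in(-\pi,\pi]$ range over the eigenphases of $W$. Apply Weyl's
inequality to the real parts of the two unitaries, and use that
$\sin x\ge1/5$ on $[1/4,7/4]$. The ordered values of $|\theta|$ are then
within $\beta/16$ of the ordered eigenvalues of $\Id\otimes(\Id+B/2)$. So,
outside a fraction $2^{-k}$ of the eigenphases,
\begin{equation}\label{eq:phases}
 |\theta|\le\theta_*-\beta/8\ \text{ if }\re\tau(U)\le a,\qquad
 |\theta|\ge\theta_*+\beta/8\ \text{ if }\re\tau(U)\ge b .
\end{equation}
By adding identity gates, assume $T=2^\ell$ with $\ell\ge2$.

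\underline{Step 2}. \emph{The clock.} Let $(g_t)_{t\in\mathbb Z_T}$ be a
cyclic Gray code on $\ell$ bits, and define the $2\ell$-bit strings
\[
 u_t=(g_t,g_t),\qquad v_t=(g_{t+1},g_t).
\]
The $u_t$ have even weight and the $v_t$ have odd weight. If $u_{t'}$ and
$v_t$ differ in one bit, they agree in one half, so $t'\in\{t,t+1\}$. Hence
$u_0,v_0,u_1,v_1,\dots$ is an induced cycle of the hypercube.

Take a register of $2\ell$ qubits and one flag qubit, and write $[t]$ for
$t$ modulo $2$. Call the configurations $(u_t,0)$, $(u_t,1)$ and
$(v_t,[t+1])$ legal. There are $L=3T$ of them. Let $D$ be the projection
onto the other configurations, and put
\[
 K=2\cos\frac{\theta_*}L-\sum_{i=1}^{2\ell}X_i
 -\sum_t\ket{u_t}\bra{u_t}\otimes
 \Big(\ket{[t+1]}\bra{[t]}\otimes W_t+\ket{[t]}\bra{[t+1]}\otimes W_t^*\Big),
\]
where the $X_i$ act on the register. Let $H_{\rm cyc}$ be the compression
of $K$ to $\ker D$. Apart from the constant, it is minus the hopping
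operator along the cycle
\[
 \cdots\to(u_t,[t])\xrightarrow{\,W_t\,}(u_t,[t+1])\to(v_t,[t+1])
 \to(u_{t+1},[t+1])\to\cdots .
\]
One turn of the cycle applies $W$. The eigenvalues of $H_{\rm cyc}$ are
therefore
\[
 2\cos(\theta_*/L)-2\cos(\theta'/L),\qquad
 \theta'\in(\theta+2\pi\mathbb Z)\cap(-\pi L,\pi L],
\]
with $L$ values of $\theta'$ for each eigenphase $\theta$. This expression
increases with $|\theta'|$, vanishes at $\theta_*$, and has slope at least
$1/(4L^2)$ on $[1/4,7/4]$. Also $|\theta'|\ge\pi$ unless $\theta'=\theta$.
With $\eta=\beta/(128L^2)$, \eqref{eq:phases} gives
\begin{equation}\label{eq:cyc}
 N_{H_{\rm cyc}}(-4\eta)\ge\frac1{2L}\ \text{ if }\re\tau(U)\le a,\qquad
 N_{H_{\rm cyc}}(3\eta)\le2^{-k}\ \text{ if }\re\tau(U)\ge b .
\end{equation}

\underline{Step 3}. \emph{Reducing the locality.} By Lemma~\ref{lem:pert}
with $V=0$, the operator $\Delta D+K$ reproduces $H_{\rm cyc}$ with weight
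$3T/(2T^2)$, error $\eta$ and defect $0$, for a polynomially bounded
$\Delta$. This operator has the form required by
Proposition~\ref{prop:address}, with $J=T^2$. Indeed, apart from $1$-local
terms, it is diagonal in the register, and each block acts on the flag and
at most two data qubits.

Apply Proposition~\ref{prop:address} and then Proposition~\ref{prop:two},
each with error $\eta$. By \eqref{eq:repro} and \eqref{eq:cyc}, the
resulting $2$-local $\widetilde H$ satisfies
\[
 N_{\widetilde H}(-\eta)\ge\frac p{2L}-2^{-k}\ \text{ if }\re\tau(U)\le a,
 \qquad
 N_{\widetilde H}(0)\le2^{1-k}\ \text{ if }\re\tau(U)\ge b,
\]
where $p$ is the product of the three weights. The ratio $L/p$ is bounded
by a fixed polynomial in $s_0$, $k$ and $1/\beta$. So we may run the
construction with a polynomially bounded $k'\ge k+1$ in place of $k$, for
which $2^{-k'}\le p/(4L)$. Let $\kappa$ be one plus the sum of the absolute
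values of the Pauli coefficients of $\widetilde H$. Then
$H=\widetilde H/\kappa$ and $\gamma=\min\{\eta/\kappa,\,p/(4L)\}$ have the
required properties.
\end{proof}

\section{Complexity of the regularized problem}\label{sec:complexity}

To estimate $\re\tau(U)$, it is enough to distinguish $\re\tau(U)\le a$
from $\re\tau(U)\ge b$ for consecutive points $a<b$ of a fine grid. We call
these the \emph{first} and the \emph{second} case, and take $H$ and
$\gamma$ from Theorem~\ref{thm:dos}. Both $1/\gamma$ and the number of
qubits are polynomial in $k$. Hence a polynomially bounded $k$ makes
$2^{-k}$ smaller than any prescribed inverse polynomial in these two
quantities. This is what ``$k$ large'' means below.

\subsection{Classification of regularizers}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Condition \eqref{eq:growth} says that $\varphi(z)\ge z^{1+c}-C$ for some
$c,C>0$. By Legendre duality, this holds if and only if $\psi$ is bounded
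by a polynomial on $[0,\infty)$. For $t\ge0$ we have
$\psi(t)\le t\psi'_+(t)$ and $\psi'_+(t)\le\psi(t+1)$. So
\eqref{eq:growth} is equivalent to a polynomial bound on $\psi'_+$.

We prove 1). We can take $\Lambda\le\poly(R/\eps)$, and
Theorem~\ref{thm:algo} gives the algorithm. It needs values of $\varphi$
only on $[0,\Lambda]$, to inverse polynomial accuracy.

For hardness, add a qubit and let $H'=\ket{1}\bra{1}\otimes H$. This
operator is $3$-local and correctly normalized. Let $\Pi$ be the spectral
projection of $H$ onto $(-\infty,-\gamma]$, and let $p=\tau(\Pi)$. In the
first case $p\ge\gamma$, and the density
\[
 (2-p)\ket{0}\bra{0}\otimes\Id+\ket{1}\bra{1}\otimes\Pi
\]
has spectrum in $[0,2]$. It shows that
$G(H')\le-\gamma^2/2+\eps(\varphi(0)+\varphi(2))$. Choosing $\eps$ to be a
small multiple of $\gamma^2$ gives $G(H')\le-\gamma^2/4$. In the second
case, Lemma~\ref{lem:bounded}, \eqref{eq:no} and $\varphi\ge0$ give
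\begin{equation}\label{eq:second}
 \min\{G(H),G(H')\}\ge-2^{-k}\psi'_+(2/\eps).
\end{equation}
For $k$ large this is at least $-\gamma^2/8$. So accuracy
$\delta=\gamma^2/20$ separates the two cases.

If $\varphi$ is bounded by a polynomial, we use the $2$-local $H$ itself.
In the first case the density $\Pi/p$ gives
\[
 G(H)\le-\gamma+\eps\big(\varphi(1/\gamma)+\varphi(0)\big)\le-\gamma/2
\]
for a suitable $\eps$ with $1/\eps\le\poly(1/\gamma)$. In the second case
\eqref{eq:second} gives $G(H)\ge-\gamma/4$ for $k$ large. Accuracy
$\delta=\gamma/10$ suffices.

We prove 2). For every $C$ there are arbitrarily large $t$ with
$\psi'_+(t)\ge t^C$. Take $\eps=1/(2t)$ and $n=\lceil C\log_2t\rceil$. By
part 3) of Theorem~\ref{thm:algo}, instances of size $O(n)$ need
$\Omega(t^{C/2})$ queries. Since $C$ is arbitrary, no polynomial in $s$ and
$1/\eps$ bounds this.
\end{proof}

\begin{rem}[Explicit instances]
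If $\log\varphi(z)/\log z\to1$, every state satisfies
$0\le S_\varphi\le\varphi(0)+\varphi(d)/d=2^{o(n)}$. A polynomial algorithm
for explicit instances would then approximate ground state energies, to
inverse polynomial accuracy, in time $2^{o(n)}$. In particular it would
solve $3$-SAT in subexponential time.
\end{rem}

\begin{proof}[Proof of Proposition~\ref{prop:vN}]
Here $\psi'(t)=e^t$ and $\varphi(0)=1$, so the lower bound follows from
part 3) of Theorem~\ref{thm:algo}.

For the upper bound, it is enough to replace Proposition~\ref{prop:equil}
by a classical routine. We have $G(K)=-\eps\log\tau(e^{-K/\eps})$, with
minimizer $e^{-K/\eps}/\tau(e^{-K/\eps})$. We sample the Taylor series, as
in the stochastic series expansion \cite{SK}. Write $-K/R=\mathbb E[P]$,
where $P$ is, up to sign, a random term of the input or the identity. Let
$P_1,P_2,\dots$ be independent copies of $P$, and let $N$ be an independent
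Poisson variable of mean $R/\eps$. Then
\[
 e^{-K/\eps}=e^{R/\eps}\,\mathbb E[P_1\cdots P_N].
\]
Each factor maps basis vectors to basis vectors, up to a phase. So, for
$P_0$ the identity or a term of some $Q_i$, a random diagonal entry of
$P_0P_1\cdots P_N$ can be computed classically. It is an unbiased estimator
of $e^{-R/\eps}\tau(P_0e^{-K/\eps})$ with modulus at most one. Since
$\tau(e^{-K/\eps})\ge e^{-R/\eps}$, we obtain $G(K)$ and the thermal
expectations within $\eta$ in time $e^{O(R/\eps)}\poly(s,1/\eta)$.
\end{proof}

\subsection{Quantum State Tomography}

We write $K_\pm\ge0$ for the positive and negative parts of a Hermitian
$K$, and $\|K\|_2=\tau(K^2)^{1/2}$. Let $M$ be the number of Pauli strings
of weight one or two.

\begin{proof}[Proof of Theorem~\ref{thm:tomo}]
\underline{Step 1}. \emph{The algorithm.} Take $\varphi(z)=\frac12(z-1)^2$,
$H=0$ and $\eps=1$. The minimum in the statement is $1+2\fF_1$. Here
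$\psi'(t)=(1+t)_+$ is continuous, and the promise implies Slater's
condition. By the duality theorem of \cite[Section~2]{CGMPP}, there is no
duality gap and the dual problem has a maximizer. In other words, with
$\rho_0=d\pi_0$, some $K=\alpha_0+\sum_P\alpha_PP$ satisfies
\[
 \tau(K\rho_0)-\tau(\psi(K))=\fF_1\ge0 .
\]
We have $\tau(K\rho_0)\le2\tau(K_+)-\frac14\tau(K_-)$ and
$\psi(t)\ge3t_+-2$. Hence $\tau(K_+)+\frac14\tau(K_-)\le2$, and
$|\alpha_P|=|\tau(PK)|\le\tau(|K|)\le8$. So $\fF_1^r=\fF_1$ for $r=8M$, and
Theorem~\ref{thm:algo} applies with $\Lambda=O(M)$.

\underline{Step 2}. \emph{The hard data.} Now let $H$ be the Hamiltonian of
Theorem~\ref{thm:dos}. Add three qubits, put $\zeta=1+\tau(H)/20$, and
define
\[
 Y=\frac1\zeta\Big(\Id+\frac{Z_1+Z_2+Z_3}3+\frac H{20}\Big),\qquad
 E=-\frac{Z_1Z_2Z_3}{3\zeta},\qquad q_P=\tau(PY).
\]
The data are the Pauli coefficients of the $2$-local operator $Y$, so they
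are known explicitly, and $\tau(Y)=1$. The operator
$\Id+(Z_1+Z_2+Z_3-Z_1Z_2Z_3)/3$ has eigenvalues $1/3$ and $5/3$. Since
$\|H\|\le1$ and $|\zeta-1|\le1/20$, it follows that
\[
 \tfrac14\Id\le Y+E\le2\,\Id .
\]
The operator $E$ is orthogonal to all $2$-local operators. Thus $Y+E$ is a
density with the prescribed data, and the promise holds.

An operator $\rho\ge0$ is an admissible density exactly when $\rho-Y$ is
orthogonal to all $2$-local operators. The minimum in the statement
therefore equals
\[
 \tau(Y^2)+\omega^2,\qquad
 \omega:=\min\{\|\rho-Y\|_2:\rho\text{ admissible}\},
\]
and $\tau(Y^2)$ is known from the coefficients.

\underline{Step 3}. \emph{The two cases.} On the subspace
$Z_1=Z_2=Z_3=-1$ we have $Y=H/(20\zeta)$. On its complement $Y$ is
positive. In the first case, \eqref{eq:yes} gives
\[
 \omega^2\ge\|Y_-\|_2^2\ge\frac\gamma8\Big(\frac\gamma{21}\Big)^2 .
\]
In the second case, \eqref{eq:no} gives $\tau(Y_-)\le2^{-k}$ and
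$\|Y_-\|_2\le2^{-k/2}$. Let $Y'$ be the orthogonal projection of $Y_-$ onto
the $2$-local operators. Each of its $M+1$ Pauli coefficients is at most
$2^{-k}$ in modulus. Put $\lambda=4(M+1)2^{-k}$, which is at most $1$ for
$k$ large. Then $\|Y'\|\le\lambda/4$, and so
\[
 \rho=(1-\lambda)(Y_+-Y')+\lambda(Y+E)\ge0 .
\]
Moreover $\rho-Y=(1-\lambda)(Y_--Y')+\lambda E$ is orthogonal to the
$2$-local operators. Hence $\rho$ is admissible and
$\omega\le2^{-k/2}+\lambda$. For $k$ large, an accuracy $\delta$ of order
$\gamma^3$ separates the two cases.
\end{proof}

\end{document}
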